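# Posterior Contraction Rates for Density Derivatives with a Prescribed Number of Random Knots

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen and Ghosal obtained posterior contraction rates for density derivatives under B-spline priors with equally spaced knots, and suggested that the results extend to random knots. We determine how far this extension goes for log-spline priors with i.i.d. coefficients and a prescribed number of knots, at least slightly above the oracle order. On the unit interval, for positive Hölder densities of smoothness at least one, we find the exact polynomial rate of contraction in every $L_s$-norm for each derivative of order below the smoothness. With independent uniform knots and splines of order $q$, the $r$th derivative keeps its fixed-knot $L_2$-exponent if and only if $r<q/2$. Dirichlet spacings with parameter two remove the loss in $L_2$, but no fixed parameter $b\ge1$ gives the optimal exponent in $L_\infty$. In two or more dimensions, the corresponding tensor-product posterior is inconsistent in the supremum norm.

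**AMS subject classification** Primary: 62G20, Secondary: 62G07

**Keywords** B-spline · density derivative estimation · lower bound · posterior contraction rate · random knots

## 1 Introduction

The derivatives of a density describe its modes, its curvature and its score function. A posterior distribution that concentrates near the true density need not recover them, because a narrow oscillation can change a derivative greatly while changing the likelihood very little.

Positive results are available when the basis is fixed. Giné and Nickl (2011) and Castillo (2014) studied contraction in the supremum norm, and Yoo and Ghosal (2016) treated derivatives in spline regression. For an $\alpha$-smooth density, Shen and Ghosal (2017) used about $(n/\log n)^{1/(2\alpha+1)}$ equally spaced knots. They obtained the $L_2$-rate $(n/\log n)^{-(\alpha-r)/(2\alpha+1)}$ for the $r$th derivative, a slower rate in $L_\infty$, and multivariate versions of both. Dolera et al (2026) recently obtained minimax rates in Sobolev norms for Gaussian series priors.

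In applications the knots are often given a prior (Denison et al, 1998; DiMatteo et al, 2001; He et al, 2024). Belitser and Serra (2014) proved nearly optimal rates for the function itself under priors of this kind. Referring to that work, Shen and Ghosal (2017, Section 3) remarked that their results can be extended to random knots. We know of no earlier rates, upper or lower, for derivatives under such priors.

We show that the extension has a sharp limit. Consider log-splines of order $q$ with i.i.d. coefficients and $N=n^{1/(2\alpha+1)+o(1)}$ independent uniform knots, where $\alpha>1/2$. Suppose that the true log-density has Hölder smoothness $\beta\in[1,q]$, and that $N$ is at least slightly larger than $n^{1/(2\beta+1)}$. For $r<\beta$, the posterior $L_s$-error of the $r$th derivative is then

$$n^{-(\alpha-r-\kappa)/(2\alpha+1)+o(1)},\qquad \kappa=\frac{\{2r+1-(2q+1)/s\}_+}{2q-1}.$$

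This is both an upper and a lower bound, and it holds at every such density, including the uniform one. For cubic splines the fixed-knot $L_2$-rate already fails for the second derivative. We obtain the exponent for all Dirichlet spacing priors with parameter at least one, which shows how much repulsion between knots is needed. In dimension $d\ge2$, a logarithmic excess of knots is enough to destroy consistency in the supremum norm.

The lower bounds of Castillo and Ročková (2021) and Ročková and Rousseau (2021) for hierarchical priors come from oversmoothing a local feature of the true function. Here the loss comes from rare clusters of knots, on which the posterior has a large spread. Coalescing knots are a known difficulty in least squares fitting (Jupp, 1978). The multivariate phenomenon resembles the treatment of surplus components by overfitted mixture posteriors (Rousseau and Mengersen, 2011). Our upper bound adapts the contour argument of Peierls (1936).

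As in Shen and Ghosal (2017), the number of knots is deterministic. Our results do not cover a prior on this number.

Section 2 fixes notation. Sections 3 and 4 give the univariate and multivariate results, Section 5 discusses them, and Section 6 contains the proofs.

## 2 Notation

We observe $X_1,\dots,X_n$ i.i.d. from $p_0$, with law $P_0$ and expectation $E_0$, and write $f_0=\log p_0$. The posterior is $\Pi_n$. A statement holds *with high posterior probability* if its $\Pi_n$-probability tends to one in $P_0$-probability.

The class $\mathcal C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder of order $\beta-\lceil\beta\rceil+1$. Taylor polynomials always have degree $\lceil\beta\rceil-1$. We write $\|\cdot\|_s$ for the $L_s$-norm, $\|\cdot\|_I$ for the supremum over $I$, and $\Lambda=\log n$. Positive constants $c,C$ may change from line to line and do not depend on $n$. Inequalities are asserted for large $n$.

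Fix an order $q\ge2$. Given knots $0<t_1<\dots<t_M<1$, put $t_k=0$ for $k\le0$ and $t_k=1$ for $k>M$. The knot intervals are $I_i=(t_{i-1},t_i]$, $1\le i\le M+1$. The B-spline $B_j$, $1\le j\le M+q$, has support $[t_{j-q},t_j]$ of length $h_j$, and $I_{i(j)}$ is a longest knot interval in this support. We call $B_i,\dots,B_{i+q-1}$ *active* on $I_i$. Derivatives of order $q-1$ are understood piecewise.

## 3 Univariate density function

We use $N$ knots and the log-spline model

$$p=\frac{e^S}{\int e^S},\qquad S=\sum_{j=1}^{N+q}\vartheta_jB_j. \tag{1}$$

Clustering of knots near $I_i$ is measured by

$$\delta_{i,m}=1\wedge\min_{i\le k<i+m}N(t_k-t_{k-m}),\qquad 1\le m\le q,$$

which is nondecreasing in $m$. The constants in the following lemma do not depend on the knots.

**Lemma 1** *The $B_j$ are nonnegative and sum to one. Moreover:*

*(a) The $j$th coefficient of a spline $S$ is at most $C\|S\|_{I_{i(j)}}$ in absolute value.*

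*(b) For $0\le k<q$, $\ \|B_j^{(k)}\|_{I_i}\le CN^k\prod_{m=q-k}^{q-1}\delta_{i,m}^{-1}$.*

*(c) On $(t_{j-q},t_{j-q+1}]$, $\ B_j(x)=(x-t_{j-q})^{q-1}/\prod_{k=1}^{q-1}(t_{j-q+k}-t_{j-q})$.*

These facts are standard (de Boor, 2001, Chapters IX–XI). Part (a) follows from the de Boor–Fix formula and Markov's inequality for polynomials. Part (b) follows by iterating the differentiation formula, and part (c) from the recurrence relation.

We assume the following conditions.

- **(A1)** $f_0\in\mathcal C^\beta([0,1])$ with $1\le\beta\le q$.
- **(A2)** $N=n^{1/(2\alpha+1)+o(1)}$ for some $\alpha\in(1/2,\beta]$, and $nN^{-2\beta-1}\le\exp(-\Lambda^{3/4})$.
- **(A3)** The $N+1$ spacings have the Dirichlet$(b,\dots,b)$ distribution, with $b\ge1$ fixed.
- **(A4)** The coefficients are i.i.d. and independent of the knots. Their density satisfies $ce^{-C|x|^\gamma}\le g(x)\le Ce^{-c|x|^\gamma}$ for some $\gamma\ge1$.

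The inequality in (A2) is automatic if $\alpha<\beta$. If $\alpha=\beta$, it asks that $N$ exceed the oracle order by a factor $n^{o(1)}$. In (A3), $b=1$ gives independent uniform knots, and $b=2$ gives the even-numbered order statistics used by Green (1995). Condition (A4) covers normal, Laplace and logistic priors.

**Theorem 1** *Suppose that (A1)–(A4) hold. Let $r\in[0,\beta)$ be an integer, let $1\le s\le\infty$, and put*

$$\kappa=\max\left\{\frac1s,\ \frac{r-1/s}{b(q-1)},\ \frac{r+1/2-1/s}{bq-1/2}\right\}-\frac1s .$$

*For every $\epsilon>0$, with high posterior probability,*

$$n^{-\frac{\alpha-r-\kappa}{2\alpha+1}-\epsilon}\ \le\ \|p^{(r)}-p_0^{(r)}\|_s\ \le\ n^{-\frac{\alpha-r-\kappa}{2\alpha+1}+\epsilon}.$$

When $\alpha=\beta$, the minimax exponent is therefore attained exactly when $\kappa=0$.

For $b=1$, the formula for $\kappa$ reduces to the one in the introduction, and for $s=2$ it vanishes if and only if $r<q/2$. Suppose that $q/2\le r<\alpha<q$ and $N\asymp(n/\log n)^{1/(2\alpha+1)}$. With uniform random knots, the $L_2$-rate of Shen and Ghosal (2017) then fails at every positive density that is smoother than $\alpha$. Their $L_\infty$-rate corresponds to $\kappa=1/2$ and fails as well. Whenever $\alpha<r+\kappa$, the error diverges.

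For $b\ge2$ we have $\kappa=0$ in $L_2$ for every $r$. In $L_\infty$, $\kappa$ is positive for every $b$, even when $r=0$. Table 1 gives the values for cubic splines.

**Table 1** The exponent $\kappa$ for $q=4$.

| Knot prior | Norm | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|---|
| $b=1$ | $L_2$ | 0 | 0 | 1/14 | 5/14 |
| $b=1$ | $L_\infty$ | 1/7 | 3/7 | 5/7 | 1 |
| $b=2$ | $L_2$ | 0 | 0 | 0 | 0 |
| $b=2$ | $L_\infty$ | 1/15 | 1/5 | 1/3 | 1/2 |

*Remark 1* The likelihood makes the clusters tighter. Under the prior, $q$ given consecutive spacings are of order $\delta/N$ with probability of order $\delta^{bq}$. The B-spline supported on them has a poorly determined coefficient, and integrating it out multiplies the weight by $\delta^{-1/2}$. This is the source of the denominator $bq-1/2$.

*Remark 2* Belitser and Serra (2014) require a minimal spacing, which may be any negative power of the number of knots. Our proof shows that all spacings exceed $N^{-2-\epsilon}$ with high posterior probability. Theorem 1 therefore remains valid if the prior is conditioned on a minimal spacing $N^{-C}$ with $C>2$.

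## 4 Multivariate density functions

Let $d\ge2$. We use (1) on $[0,1]^d$ with the $(N+q)^d$ tensor-product B-splines of order $q$. The knot vectors in the $d$ directions are independent, and each satisfies (A3). Put $K=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$, the oracle number of knots.

- **(B1)** $f_0\in\mathcal C^\beta([0,1]^d)$ with $0<\beta\le q$.
- **(B2)** $N^d\le n$ and $N^d/(K^d\log n)\to\infty$.

Condition (B2) holds for $N\asymp K\log n$. It also holds for the choice $N\asymp(n/\log n)^{1/(2\alpha+d)}$ of Shen and Ghosal (2017) whenever $0<\alpha<\beta$.

**Theorem 2** *Let $d\ge2$, and suppose that (A3), (A4), (B1) and (B2) hold. The posterior is consistent in the weak topology. However, for every fixed $R$ the following hold with high posterior probability.*

*(a) $\|\log p\|_\infty>R$ and $\|p-p_0\|_\infty>\frac12\min p_0$.*

*(b) $\max_{r_1+\dots+r_d=m}\|D^{\boldsymbol r}p\|_s>R$, for any given $m\in\{1,\dots,q-1\}$ and $s\in[1,\infty]$ with $ms>d$.*

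For example, with cubic splines in dimension two or three, the $L_2$-norm of the Hessian diverges. Pushing all surplus knots into a negligible set costs only $O(N\log n)$ in log prior probability, and it frees about $N^d$ coefficients from fitting the data. When $d\ge2$, the gain dominates the cost.

## 5 Discussion

In the setting studied here, the univariate $L_2$-exponents of Shen and Ghosal (2017) extend to uniform random knots for the derivatives of order below $q/2$. They extend to the remaining derivatives under Green's spacing prior. The multivariate conclusions fail for every fixed $b\ge1$.

Several questions remain. We have not determined the factors $n^{o(1)}$ in Theorem 1, and Theorem 2 does not address the gradient in $L_2$. A prior on $N$ allows surplus knots to be deleted, and a coefficient prior that depends on the knots changes the weight of a cluster. Either modification may lead to different exponents.

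## 6 Proofs

We first write the posterior as a product of local factors (Section 6.1) and show that most of $[0,1]$ is well behaved (Section 6.2). The upper bound comes from replacing a badly behaved stretch by a regular one (Section 6.3). The lower bound comes from inserting clusters into well-behaved stretches (Section 6.4).

### 6.1 A local form of the posterior

We remove the normalizing constant by a standard gamma augmentation (see, for example, James et al, 2009). Let $\Gamma$ be an independent gamma variable with shape $n$ and rate $n$. Put

$$v=\log\Gamma-\log\textstyle\int e^S,\qquad f=S+v,\qquad \theta_j=\vartheta_j+v.$$

Then $p=e^f/\Gamma$, and the posterior density of $(v,t,\theta)$ is proportional to

$$\prod_i y_i^{b-1}L_i\ \prod_j g(\theta_j-v), \tag{2}$$

where $y_i=N|I_i|$ and

$$L_i=\exp\Big\{\sum_{k:X_k\in I_i}(f-f_0)(X_k)-n\int_{I_i}(e^f-e^{f_0})\Big\}.$$

Since $(1+x)^n\le e^{nx}$, for nonrandom $(t,\theta)$ and any set $\mathcal A$ of indices we have

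$$E_0\prod_{i\in\mathcal A}L_i\le1. \tag{3}$$

Let $\theta_j^0$ be the $j$th coefficient of the Taylor polynomial of $f_0$ at $t_{j-q}$. It is bounded and depends only on the knots of $B_j$. Define

$$\sigma=\sqrt{N/n},\qquad u_j=\theta_j-\theta_j^0,\qquad w_j=\sqrt{nh_j}\,|u_j|,$$

$$D_i=\sqrt{n|I_i|}\,\|f-f_0\|_{I_i},\qquad \eta_i=(n|I_i|^{2\beta+1})^{1/2}.$$

We call $(t,u)$ a configuration. For configurations with $M$ knots, let $\mu_{M,v}$ be the measure with density (2) relative to $\prod(N\,dt_i)\prod(du_j/\sigma)$, and let $Z_{M,v}$ be its total mass. All volumes below refer to this reference measure. Given $v$, the posterior is $\mu_{N,v}/Z_{N,v}$.

Let $T$ be the Taylor polynomial of $f_0$ at $t_{i-1}$. By Lemma 1(a), on $I_i$,

$$f-f_0=\sum_{j\text{ active}}(u_j+\epsilon_{ij})B_j+(T-f_0),\qquad |\epsilon_{ij}|\le Ch_j^\beta, \tag{4}$$

and $\|(T-f_0)^{(k)}\|_{I_i}\le C|I_i|^{\beta-k}$ for $k<\beta$. The same lemma gives

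$$w_j\le C_1(D_{i(j)}+\eta_{i(j)}). \tag{5}$$

By (A2),

$$(nh^{2\beta+1})^{1/2}=o(1/\Lambda)\quad\text{uniformly for } Nh\le\exp(2\Lambda^{0.7}). \tag{6}$$

Let $\nu=\sum_k\delta_{X_k}-nP_0$. For an interval $I$, put $\xi(I)=\sup_{I'}|\nu(I')|/\sqrt{n|I|}$, the supremum being over subintervals. Bernstein's inequality on a grid of mesh $1/n$ shows that, with probability tending to one,

$$|\nu(I)|\le C(\sqrt{n|I|\Lambda}+\Lambda)\quad\text{for all intervals } I. \tag{7}$$

**Lemma 2** *Suppose that (7) holds and $n|I_i|\ge\Lambda^2$.*

*(a) Let $1/\Lambda\le z\le\sqrt\Lambda$. If every active $B_j$ has $Nh_j\le\exp(2\Lambda^{0.7})$ and $w_j\le z$, then $|\log L_i|\le Cz\sqrt\Lambda$, and $|\theta_j|\le C$ for these $j$.*

*(b) There is a constant $C_0$ such that $D_i\ge C_0\{1+\xi(I_i)+\eta_i\}$ implies $\log L_i\le-cD_i\min(D_i,\Lambda)$.*

*Proof* With $\phi=f-f_0$,

$$\log L_i=\int_{I_i}\phi\,d\nu-n\int_{I_i}(e^\phi-1-\phi)p_0 .$$

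Markov's inequality for the polynomial $f-T$ bounds the variation of $\phi$ on $I_i$ by $C(\|\phi\|_{I_i}+|I_i|^\beta)$. Integrating by parts, the first term is at most $C\xi(I_i)(D_i+\eta_i)$ in absolute value. Also $\xi(I_i)\le C\sqrt\Lambda$ by (7).

In case (a), (4) and (6) give $D_i\le2z$, so the second term is $O(z^2)$. Moreover $|u_j|\le z/\Lambda$.

In case (b), $\|T-f_0\|_{I_i}\le\|\phi\|_{I_i}/10$ if $C_0$ is large. By Markov's inequality, $|\phi|\ge\|\phi\|_{I_i}/3$ on a fixed proportion of $I_i$. Since $e^x-1-x\ge c\min(x^2,|x|)$, the subtracted term is at least $cD_i\min(D_i,\Lambda)$. For large $C_0$ it is at least twice the first term. ∎

We use two *levels* of tolerance:

$$\text{level 1: }(a,\tau)=(\Lambda^{0.1},\Lambda^{0.1}),\qquad \text{level 2: }(a,\tau)=(\Lambda^{0.4},\Lambda^{0.7}).$$

At a given level we use the following terms.

- An interval $I$ is *regular* if $e^{-\tau}\le N|I|\le e^\tau$.
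- It is *noisy* if it is regular and $\xi(I)>c_1a$, where $c_1=1/(4C_0C_1)$.
- A run of consecutive knot intervals is *clean* if all of them are regular and $w_j\le a$ for every $B_j$ supported in the run.

Cleanliness does not depend on the data. A run that is clean at level 1 is clean at level 2.

**Lemma 3** *There is an event $\Omega$ with $P_0(\Omega)\to1$ on which (7) holds and, at each level and for every $Y$, any interval of length $Y/N$ contains at most $C\Lambda a^{-2}(1+Ye^{-2\tau})$ disjoint noisy intervals.*

*Proof* Take a grid of mesh $e^{-2\tau}/N$. By (7), rounding a subinterval of a regular $I$ inward to the grid changes its $\nu$-measure by $o(\sqrt{n|I|})$. A noisy $I$ therefore contains an interval $Q$ with grid endpoints such that $|\nu(Q)|\ge\frac12c_1a\sqrt{n|Q|}$.

Fix $k$ disjoint grid intervals and $k$ signs, and let $\psi=\epsilon a\sum_Q\pm1_Q/\sqrt{n|Q|}$. Then $|\psi|\le1$, so $E_0\exp\int\psi\,d\nu\le\exp(Ck\epsilon^2a^2)$. Taking $\epsilon$ small shows that all $k$ inequalities hold with probability at most $2^ke^{-cka^2}$.

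Cover $[0,1]$ by at most $N$ cells of length $e^{2\tau}/N$. At most $Ce^{7\tau}$ grid intervals of length at most $e^\tau/N$ start in a given cell. The probability that $k$ disjoint ones starting in the same cell satisfy the inequality is thus at most $N(Ce^{7\tau-ca^2})^k$. Since $\tau=o(a^2)$, this tends to zero for $k=\lceil C\Lambda/a^2\rceil$. An interval of length $Y/N$ meets at most $2+Ye^{-2\tau}$ cells. ∎

Put $\chi(y)=\max(y,1/y)^{1/4}$. Let $\psi_j=e^{-w_j}$ if $nh_j\ge q\Lambda^2$ and $w_j>\Lambda(1+Nh_j)^{q+1}$, and let $\psi_j=1$ otherwise.

**Lemma 4** *Fix a level and a nonrandom configuration. Let $\mathcal I$ be a run of $\ell$ intervals, let $Y=\sum_{\mathcal I}y_i$, and let $\mathcal J$ index the B-splines supported in the run. If $\mathcal I'\subset\mathcal I$ is a union of $k\ge0$ disjoint runs that are not clean, then*

$$E_0\Big[1_\Omega\prod_{\mathcal I}L_i\Big]\le2^\ell\exp\Big\{\frac{C\tau\Lambda}{a^2}(1+Ye^{-2\tau})-\frac{k\tau}4\Big\}\prod_{\mathcal I'}\chi(y_i)\prod_{\mathcal J}\psi_j .$$

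*Proof* Work on $\Omega$. Let $\mathcal S$ be the random set of $i\in\mathcal I$ to which Lemma 2(b) applies. Let $\mathcal J'$ be the set of $j\in\mathcal J$ such that $w_j>a$ and $I_{i(j)}$ is regular.

If $j\in\mathcal J'$, then $D_{i(j)}\ge a/(2C_1)$ by (5) and (6). Unless $I_{i(j)}$ is noisy, it follows that $i(j)\in\mathcal S$ and $\log L_{i(j)}\le-ca^2\le-2q\tau$.

If $\psi_j<1$, then $\eta_{i(j)}\le w_j/\Lambda$, so $D_{i(j)}\ge cw_j$ by (5). Hence $i(j)\in\mathcal S$ and $\log L_{i(j)}\le-c\Lambda w_j\le-2qw_j$.

Each $i$ equals $i(j)$ for at most $q$ indices $j$. If $k'$ intervals of the run are noisy, we obtain

$$\prod_{\mathcal S}L_i\le e^{-\tau(|\mathcal J'|-qk')}\prod_{\mathcal J}\psi_j .$$

A run that is not clean either supports a member of $\mathcal J'$ or contains an interval with $\chi(y_i)\ge e^{\tau/4}$. Thus $e^{-\tau|\mathcal J'|}\le e^{-k\tau/4}\prod_{\mathcal I'}\chi(y_i)$. Lemma 3 bounds $k'$. Finally, $\prod_{\mathcal I\setminus\mathcal S}L_i\le\sum_{\mathcal A\subset\mathcal I}\prod_{\mathcal A}L_i$, which has mean at most $2^\ell$ by (3). ∎

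Let $V=(A\log\Lambda)^{1/\gamma}$, where the constant $A$ is chosen in Lemma 5. If $|v|\le V$ and $\theta$ is bounded, then $g(\theta-v)\ge\Lambda^{-C}$. The function $\bar g(\theta)=\sup_{|v|\le V}g(\theta-v)$ is bounded, and $\int\bar g\le\Lambda$. Consequently

$$\int\psi_j\,\bar g(\theta_j)\,\frac{du_j}{\sigma}\le\Lambda^3(1+Nh_j)^{q+1}(Nh_j)^{-1/2}. \tag{8}$$

When $nh_j\ge q\Lambda^2$, this uses only the boundedness of $\bar g$. Otherwise it follows from $1/\sigma\le\sqrt q\,\Lambda(Nh_j)^{-1/2}$. We shall combine (8) with the inequality $\prod_{\mathcal J}(1+Nh_j)\le\prod_{\mathcal I}(1+y_i)^q$.

### 6.2 Blocks and local replacements

Group the knot intervals from the left into *blocks* of $6q$ intervals, leaving fewer than $6q$ at the right end. Let $\mathcal G$ be the set of configurations in which at least nine tenths of the blocks are clean at level 1.

**Lemma 5** *If $A$ is large, there is an event $\Omega'\subset\Omega$ with $P_0(\Omega')\to1$ on which $\Pi_n(|v|>V)\le e^{-N}$ and*

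$$\mu_{M,v}(\mathcal G^c)\le e^{-N}Z_{M,v}\qquad\text{for all }|v|\le V,\ N/2\le M\le2N .$$

*Proof* Restrict each $t_i$ to lie within $1/\{4(M+1)\}$ of $i/(M+1)$, and each $w_j$ to be at most $1/\Lambda$. Lemma 2(a) gives $Z_{M,v}\ge\Lambda^{-CN}$ on $\Omega$. For $|v|\le1$, this constant does not depend on $A$.

On $\mathcal G^c$, bound $g(\cdot-v)$ by $\bar g$, apply Lemma 4 at level 1 to the whole of $[0,1]$ with $k\ge cN$, and use (8). Let $I_{i^*}$ be a longest interval. The B-splines active on it have $Nh_j\ge1/3$. For those to its left use $Nh_j\ge y_j$, and for those to its right use $Nh_j\ge y_{j-q+1}$. This gives

$$\prod_j(Nh_j)^{-1/2}\le C\prod_{i\ne i^*}y_i^{-1/2}.$$

Insert the factor $1=e^N\prod e^{-y_i}$, integrate over $(y_i)_{i\ne i^*}$, and sum over $i^*$. Since $y^{b-3/2}\chi(y)(1+y)^Ce^{-y}$ is integrable,

$$E_0\Big[1_\Omega\sup_{|v|\le V}\mu_{M,v}(\mathcal G^c)\Big]\le\Lambda^{CN}e^{-cN\tau}.$$

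As $\tau/\log\Lambda\to\infty$, the second assertion follows from Markov's inequality and a union bound over $M$.

For the first assertion, repeat the computation with $M=N$ and $v$ ranging over $\mathbb R$. First integrate the coefficients with $nh_j<q\Lambda^2$ against $g(\cdot-v)$. Next integrate $v$ against $g(\theta_j-v)$ for one $j$ active on $I_{i^*}$, and bound the remaining factors $g$ by a constant. The contribution of $\mathcal G^c$ is again at most $\Lambda^{CN}e^{-cN\tau}$.

On $\mathcal G$, at least $cN$ of the remaining factors have $|\theta_j|\le C$, and each of these is at most $C\Lambda^{-cA}$ when $|v|>V$. Using Lemma 4 with $k=0$ on $\mathcal G$, we obtain

$$E_0\Big[1_\Omega\int_{|v|>V}Z_{N,v}\,dv\Big]\le\Lambda^{(C-cA)N},$$

with $c,C$ independent of $A$. Compare this with $\int_{-1}^1Z_{N,v}\,dv\ge\Lambda^{-CN}$ and take $A$ large. ∎

For the rest of the proof of Theorem 1 we work on $\Omega'$ with $|v|\le V$.

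A *window* is an interval $[t_k,t_l]$. Its *filling* consists of the knots strictly inside it and the coefficients $u_{k+1},\dots,u_{l+q-1}$. The other variables form its *exterior* $\omega$. Its *collar* consists of the $q-1$ intervals on each side, when these exist.

The density (2) factors as $W(\omega)F$. Here $F$ collects $y_i^{b-1}$ for the intervals in the window, $L_i$ for those in the window or collar, and $g(\theta_j-v)$ for the coefficients in the filling. The factor $W$ depends neither on the filling nor on its number of knots. The *weight* of a set of fillings is the integral of $F$ over that set.

The window of a block is the union of its middle $2q$ intervals. Denote its length by $\Delta$. Let $m\in\{q-1,q\}$ and $1/N\le\delta\le1$, and put $\iota=m-q+1\in\{0,1\}$. A filling of this window is an *$(m,\delta)$-spike* if it has the following two properties.

- The intervals numbered $2,\dots,m+1$ in the window have lengths in $[\delta\Delta/(4q),\delta\Delta/(2q)]$. The others among the first $2q-1$ have lengths in $[\Delta/(4q),\Delta/(2q)]$.
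- The B-spline $B_{j^*}$ whose support starts with interval 2 has $w_{j^*}\in[1/2,1]$. The other coefficients in the filling have $w_j\le1/\Lambda$.

The last interval of a spike then has length at least $\Delta/(2q)$.

**Lemma 6** *Suppose that the exterior of a block's window admits a filling that makes the block clean at level 1. Then:*

*(a) The fillings that make it clean have weight at most $\exp(C\Lambda^{0.6})$.*

*(b) The fillings with one more knot have weight at least $\exp(-C\Lambda^{0.6})$, and so do those with one fewer knot.*

*(c) The $(m,\delta)$-spikes have weight at least $\exp(-C\Lambda^{0.6})\,\delta^{bm-\iota/2}$.*

*Proof* We have $N\Delta=e^{O(\tau)}$ and $a\sqrt\Lambda=\Lambda^{0.6}$. For (b), restrict to spacings of order $\Delta$ and to $w_j\le1$. In all three cases Lemma 2(a) applies with $z=a$ to every interval of the window and collar. For (c), this uses $n/N^2\ge n^c$, which holds because $\alpha>1/2$. The product of the factors $L_i$ and $g$ is therefore $\exp\{O(\Lambda^{0.6})\}$.

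In (a) and (b), the volumes and the factors $y_i^{b-1}$ contribute $e^{O(\tau)}$. In (c), the knots contribute $e^{O(\tau)}\delta^{bm}$. The coefficients contribute $\Lambda^{O(1)}\prod(Nh_j)^{-1/2}=e^{O(\tau)}\delta^{-\iota/2}$, because exactly $\iota$ B-splines are supported on the $m$ short intervals. ∎

By Lemma 5, some fixed block is clean with probability at least $1/2$ under $\mu_{M,v}/Z_{M,v}$. Apply (a) and (b) to this block and integrate over its exterior. With $\rho=\exp(\Lambda^{0.65})$, this yields

$$Z_{M\pm1,v}\ge Z_{M,v}/\rho,\qquad N/2\le M\le2N. \tag{9}$$

### 6.3 An upper bound on clustering

Define $R_i=\delta_{i,q}^{1/2}\prod_{m=1}^q\delta_{i,m}^{-b}$.

**Lemma 7** *For every $\epsilon>0$, with high posterior probability:*

*(a) $y_i\le\exp(\Lambda^{0.7})$ for all $i$;*

*(b) $w_j\le\Lambda^2(1+Nh_j)^{q+1}$ for all $j$ with $nh_j\ge q\Lambda^2$;*

*(c) $\sum_iR_i\le N^{1+\epsilon}$.*

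*Proof* We work at level 2 and put $\lambda=\rho^3$. By Lemma 5 we may restrict to $\mathcal G$.

*Step 1: a window for each interval.* Given $i$, let $\mathcal B_-$ and $\mathcal B_+$ be the nearest clean blocks lying entirely to the left and to the right of $I_i$. The window starts after the first $2q$ intervals of $\mathcal B_-$ and ends before the last $2q$ intervals of $\mathcal B_+$. If one of these blocks does not exist, the window extends to that endpoint of $[0,1]$, and we call $i$ a *boundary* index. Otherwise $i$ is *interior*. On $\mathcal G$ at least one of the two blocks exists, and the filling has $m\le N/2$ knots.

Remove $q$ intervals from each end of the window that is not an endpoint of $[0,1]$. Call the remaining run the *core*, and let $\ell,Y,\mathcal J$ be as in Lemma 4 for this run. We use three facts.

- The factors $L_k$ of the core depend only on the filling, and $m\le\ell+2q$.
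- The core contains at least $\ell/(6q)-5$ blocks that are not clean and whose indices all differ from $i$ by more than $q$.
- The boundedly many factors of $F$ that belong neither to the core nor to $\mathcal J$ involve only B-splines supported in $\mathcal B_\pm$. By Lemma 2(a), their product is at most $\exp(C\Lambda^{0.9})$.

*Step 2: integrating the exterior.* Fix a filling and the type of the window (interior, reaching 0, or reaching 1). Let $\mathcal E$ be the set of exteriors with which it can arise in Step 1, allowing any number of knots to its left. We claim that

$$\int_{\mathcal E}W\le Z_{N,v}\,\rho^m\exp(C\Lambda^{0.9}-Y/\lambda). \tag{10}$$

Let $x$ be the first knot of the filling, or $0$ if the window reaches $0$. Let $x'$ be its last knot, or $1$ if the window reaches $1$. Put $m'=\lfloor N(x'-x)/\lambda\rfloor$, so that $m'\ge Y/\lambda-1$. Consider new fillings that have one knot in the middle third of each of $m'$ equal cells of $[x,x']$, and all $w_j\le1$. If $m'=0$, they have no knots.

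Each new knot has volume at least $\lambda/3$. Apart from boundedly many exceptions at the ends, each coefficient has volume at least $c\lambda^{-1/2}$, and $y_k\ge1$. In the window, Lemma 2(a) gives $L_k\ge e^{-C\sqrt\Lambda}$ and $g(\theta_j-v)\ge\Lambda^{-C}$. At an end of the window inside $(0,1)$, the gap to $[x,x']$ is regular, and the adjacent $2q$ exterior intervals form a clean run. The exceptions and the collar therefore cost at most a factor $\exp(C\Lambda^{0.9})$. For every $\omega\in\mathcal E$, the new fillings have weight at least

$$e^{-C\Lambda^{0.9}}\big(\lambda^{1/2}e^{-C\sqrt\Lambda}\big)^{m'}\ge e^{-C\Lambda^{0.9}}(e\rho)^{m'} .$$

The exterior can be recovered from the new configuration, because the new knots are exactly those in $(x,x')$. The product of this weight and $\int_{\mathcal E}W$ is therefore at most $Z_{N-m+m',v}$. By (9), this is at most $\rho^{m+m'}Z_{N,v}$, which proves (10).

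*Step 3: integrating the filling.* Let $H_i\ge0$ be a function of $(y_k)_{|k-i|<q}$. We bound the posterior mean of $1_{\mathcal G}1_{\{|v|\le V\}}\sum_iH_i$, where the sum is over interior indices.

Apply (10) and the third fact of Step 1, and bound $g(\cdot-v)$ by $\bar g$. The result is an integral over a nonrandom set of fillings, and it does not depend on $v$. Take $E_0[1_\Omega\,\cdot\,]$ inside this integral, and use Lemma 4 and (8). Here $\tau\Lambda/a^2=\Lambda^{0.9}$, $C\Lambda^{0.9}e^{-2\tau}\le1/(2\lambda)$ and $\log\rho=o(\tau)$. The filling variables outside the core have volume $e^{O(\tau)}$, and the position of the core has volume at most $N$.

Number the core intervals $1,\dots,\ell$. The expectation over $\Omega'$ of the posterior mean is then at most

$$Ne^{C\Lambda^{0.9}}\sum_\ell e^{-c\tau\ell}\sum_{i}\int H_i\prod_{j\in\mathcal J}(Nh_j)^{-1/2}\prod_{|k-i|>q}\chi(y_k)\prod_{k=1}^\ell y_k^{b-1}(1+y_k)^Ce^{-y_k/(2\lambda)}\,dy_k, \tag{11}$$

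where $i$ runs over the positions at distance at least $3q$ from the ends of the core. For boundary indices the same bound holds without the factor $N$, and $i$ may be close to the endpoint of $[0,1]$.

We bound the product over $\mathcal J$ by assigning to each B-spline a different interval of its support. If the core reaches $0$, assign the last interval of the support. If it reaches $1$, assign the first. For an interior core we may leave any chosen run of $q-1$ intervals unassigned. To do so, give each B-spline that starts to the left of that run its first interval, and give every other B-spline its last interval. In all cases, $(Nh_j)^{-1/2}\le y_k^{-1/2}$ for the assigned interval $I_k$.

For the choices of $H_i$ below, the integral in (11) is then bounded by products of one-dimensional integrals, each at most $C\lambda^C$. Since $\log\lambda=o(\tau)$, the sum over $\ell$ and $i$ is bounded.

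For (a), take $H_i=1\{y_i>e^\tau\}$. The integral over $y_i$ gains a factor $\exp\{-e^\tau/(4\lambda)\}$, which is smaller than every power of $1/n$.

For (b), take $H_i=1$ and restrict the integral (8), for one active $j$, to the set where (b) fails. This gains a factor $e^{-\Lambda^2}$.

For (c), first let $i$ be interior. Start from $I_i$ and repeatedly add the shorter of the two adjacent intervals. Let $y_{(1)}=y_i,y_{(2)},\dots,y_{(q)}$ be the scaled lengths in the order of addition. Any run of $m\ge2$ intervals containing $I_i$ contains a neighbor of the run formed by the first $m-1$ chosen intervals. Hence $1\wedge y_{(m)}\le\delta_{i,m}$ for all $m$, and

$$R_i\le(1\wedge y_{(q)})^{-(b-1/2)}\prod_{m<q}(1\wedge y_{(m)})^{-b}.$$

Take $H_i=R_i^{1-\epsilon'}$ with $0<\epsilon'<1$. Split the integral according to the $2^{q-1}$ possible orders of addition, and leave the first $q-1$ chosen intervals unassigned. Near zero, the power of $y_{(m)}$ is $-1+b\epsilon'$ for $m<q$, and that of $y_{(q)}$ is $-1+(b-1/2)\epsilon'$. Both are integrable. Markov's inequality gives $\sum R_i^{1-\epsilon'}\le Nn^{o(1)}$, and hence $\sum R_i\le N^{1/(1-\epsilon')}n^{o(1)}$, over the interior indices.

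For boundary indices, take $H_i=(1\wedge y_i)^{-1/8}$. Then $\sum H_i\le n^{o(1)}$, and $\sum R_i\le(\sum H_i)^{8bq}\le n^{o(1)}$. Choosing $\epsilon'$ small proves (c). ∎

### 6.4 Proof of Theorem 1

The asserted rate equals $\sigma N^{r+\kappa}n^{o(1)}$. We work on the event of Lemma 7 with a small $\epsilon$. Since $R_i\ge1/\delta_{i,1}$, all spacings are at least $N^{-2-\epsilon}$. As $\alpha>1/2$, this gives $n|I_i|\ge n^c$ and $\sigma\delta_{i,q}^{-1/2}\le n^{-c}$, where $c$ does not depend on the small $\epsilon$. Parts (a) and (b) of the lemma now give $w_j\le n^{o(1)}$ for all $j$.

*Upper bound for $f$.* Put $U_{i,k}=\delta_{i,q}^{-1/2}\prod_{m=q-k}^{q-1}\delta_{i,m}^{-1}$. By (4), (6) and Lemma 1(b),

$$\|(f-f_0)^{(k)}\|_{I_i}\le n^{o(1)}\sigma N^kU_{i,k},\qquad0\le k\le r. \tag{12}$$

We claim that

$$\delta_{i,1}^{1/s}\,U_{i,r}\le R_i^{\kappa+1/s}. \tag{13}$$

The logarithms of both sides are linear in $x_m=-\log\delta_{i,m}$, and $x_1\ge\dots\ge x_q\ge0$. It suffices to check the vectors that consist of $k$ ones followed by zeros. For $k=q$, the claim reads

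$$r+1/2-1/s\le(\kappa+1/s)(bq-1/2),$$

which holds by the definition of $\kappa$. For $k<q$, it reads

$$(k-q+r+1)_+-1/s\le(\kappa+1/s)\,bk .$$

When the left side is positive, its ratio to $k$ is nondecreasing in $k$. The case $k=q-1$ holds by the definition of $\kappa$, so (13) follows.

For $s<\infty$, Lemma 7 and (13) give

$$\sum_i|I_i|\,U_{i,r}^s\le n^{o(1)}N^{-1}\Big(\sum_iR_i\Big)^{s\kappa+1}\le N^{s\kappa+O(\epsilon)} .$$

For $s=\infty$ they give $\max_iU_{i,r}\le N^{\kappa+O(\epsilon)}$. In both cases the step function $U=\sum_iU_{i,r}1_{I_i}$ satisfies $\|U\|_s\le N^{\kappa+O(\epsilon)}$. Hence $\|(f-f_0)^{(r)}\|_s\le\sigma N^{r+\kappa+O(\epsilon)}$.

*Lower bound for $f$.* Let $m\in\{q-1,q\}$, and let $\delta$ be either $1$ or $N^{-(1-\epsilon)/(bm-\iota/2)}$. Condition the posterior on $v$ and on all variables outside the fillings of the blocks' windows. By (2), these fillings are conditionally independent.

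For a given block, let $\pi$ be the conditional probability that it is clean at level 1. Let $\pi'$ be the conditional probability that its filling is an $(m,\delta)$-spike. By Lemma 6,

$$\pi'\ge e^{-C\Lambda^{0.6}}\delta^{bm-\iota/2}\,\pi .$$

If the average of $\pi$ over the blocks is below $1/4$, the conditional probability of $\mathcal G$ is at most $1/3$. By Lemma 5, the average is therefore at least $1/4$ with high posterior probability. In that case $\sum\pi'\to\infty$. By Chebyshev's inequality there are, with high posterior probability, at least $n^{-o(1)}N\delta^{bm-\iota/2}$ spikes.

Let $I$ be the second interval of a spike. Since $m\ge q-1$, Lemma 1(c) gives $B_{j^*}^{(r)}\ge c|I|^{-r}$ on the right half of $I$. Every B-spline active on $I$ has $h_j\ge ch_{j^*}$, and $\|B_j^{(r)}\|_I\le C|I|^{-r}$ by Markov's inequality. By (6) and the definition of a spike, the term $u_{j^*}B_{j^*}^{(r)}$ dominates the $r$th derivative of (4). On the right half of $I$, which has length $n^{o(1)}\delta/N$, we obtain

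$$|(f-f_0)^{(r)}|\ge c(nh_{j^*})^{-1/2}|I|^{-r}\ge n^{-o(1)}\sigma N^r\delta^{-r-\iota/2}.$$

Summing over the spikes gives

$$\|(f-f_0)^{(r)}\|_s\ge n^{-o(1)}\sigma N^r\,\delta^{-r-\iota/2+(1+bm-\iota/2)/s}.$$

The choice $\delta=1$ and the two other choices of $(m,\delta)$ produce the three terms in the definition of $\kappa$. Hence $\|(f-f_0)^{(r)}\|_s\ge\sigma N^{r+\kappa-O(\epsilon)}$.

*Passage to $p$.* We have $p-p_0=p_0(e^\phi-1)$ with $\phi=f-f_0-\log\Gamma$. With probability tending to one, $|\log\Gamma|\le\Lambda n^{-1/2}\le n^{-c}\sigma$, so (12) also holds for $\phi$.

Expand the $r$th derivative of $p_0(e^\phi-1)$ by the Leibniz and Faà di Bruno formulas. Apart from $p_0\phi^{(r)}$, each term is bounded by a constant times one of the following:

- a single factor $|\phi^{(k)}|$ with $k<r$;
- a product of $l\ge2$ factors $|\phi^{(k_1)}|,\dots,|\phi^{(k_l)}|$ with $k_1+\dots+k_l\le r$, where zero orders are allowed.

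Since $\delta_{i,m}$ is nondecreasing in $m$, we have $U_{i,k_1}\cdots U_{i,k_l}\le\delta_{i,q}^{-(l-1)/2}U_{i,r}$. Together with (12) and $\sigma\delta_{i,q}^{-1/2}\le n^{-c}$, this yields the pointwise bound

$$\big|p^{(r)}-p_0^{(r)}-p_0(f-f_0)^{(r)}\big|\le n^{-c}\sigma N^rU .$$

For small $\epsilon$, the $L_s$-norm of the right side is negligible compared with the lower bound for $f$. Since $p_0$ is bounded above and away from zero, and $\epsilon$ is arbitrary, the theorem follows. ∎

### 6.5 Proof of Theorem 2

We first bound the marginal likelihood from below. By (A4) and $N^d\le n$, there is a constant $C_2$ such that all coefficients lie in $[-C_2\Lambda,C_2\Lambda]$ with prior probability at least $1/2$. Put $\zeta=n^{-C_2-2}$.

In each direction, let the first $N-K$ spacings lie in $[\zeta/(2N),\zeta/N]$. Place the other $K$ knots in the middle thirds of $K$ equal cells of $[0,1]$, one in each. By (A3), this event has prior probability at least $e^{-CN\Lambda}$. At most $(K+q)^d$ basis functions are then nonzero on $Q=(\zeta,1]^d$.

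For each of these basis functions, let $\vartheta_j^0$ be the $j$th coefficient of the Taylor polynomial of $f_0$ at a corner of its support. Require $|\vartheta_j-\vartheta_j^0|\le1/n$, and require all other coefficients to lie in $[-C_2\Lambda,C_2\Lambda]$. Given the knots, this has prior probability at least $e^{-CK^d\Lambda}$.

The mesh is at most $2/K$. Applying Lemma 1(a) in each coordinate gives, as in (4), $|S-f_0|\le CK^{-\beta}$ on $Q$. The complement of $Q$ has volume at most $d\zeta$, and $|S|\le C_2\Lambda$ there. Hence $|\log\int e^S|\le CK^{-\beta}$. With $\phi=\log(p/p_0)$, it follows that

$$-\int\phi\,p_0=\int(e^\phi-1-\phi)p_0\le CK^{-2\beta},\qquad\int\phi^2p_0\le CK^{-2\beta}.$$

We use Lemma 8.1 of Ghosal et al (2000). If these two quantities are at most $\epsilon^2$ on a set $\mathcal B$, then $\int\prod_k(p/p_0)(X_k)\,d\Pi\ge\Pi(\mathcal B)e^{-2n\epsilon^2}$, except on an event of probability at most $1/(n\epsilon^2)$. Since $nK^{-2\beta}\asymp K^d\Lambda$, with probability tending to one

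$$\int\prod_k\frac p{p_0}(X_k)\,d\Pi\ge e^{-C(K^d+N)\Lambda}=e^{-o(N^d)}. \tag{14}$$

The last step uses (B2) and $d\ge2$. The posterior numerator of any set has expectation equal to the prior probability of that set. Every set of prior probability at most $e^{-cN^d}$ therefore has vanishing posterior probability.

For a bounded function $\varphi$ and a fixed $\epsilon>0$, Hoeffding's inequality gives a test of $p_0$ against $\{p:|\int\varphi(p-p_0)|>\epsilon\}$ with both errors at most $e^{-cn}$. Together with (14) and $N^d\le n$, this proves weak consistency.

Suppose that $\|\log p\|_\infty\le R$. By Lemma 1(a), the coefficients of the spline $\log p$ are bounded by $CR$. All $\vartheta_j$ then lie within $2CR$ of the first one. This has prior probability at most

$$\Big(\sup_x\int_{x-2CR}^{x+2CR}g\Big)^{(N+q)^d-1}\le e^{-c_RN^d}$$

for some $c_R>0$, which proves the first part of (a). The second part follows because $\|p-p_0\|_\infty\le\frac12\min p_0$ implies a fixed bound on $\|\log p\|_\infty$.

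For (b), consider the probability densities whose derivatives of order $m$ all have $L_s$-norm at most $R$. They form a bounded subset of the Sobolev space $W^{m,s}([0,1]^d)$. Since $ms>d$, this set is relatively compact in the supremum norm by the Rellich–Kondrachov theorem. There is therefore a weak neighborhood of $p_0$ within which every member of the set satisfies $\|p-p_0\|_\infty\le\frac12\min p_0$. Weak consistency and (a) show that the set has vanishing posterior probability. ∎

## References

Belitser E, Serra P (2014) Adaptive priors based on splines with random knots. Bayesian Anal 9:859–882

de Boor C (2001) A Practical Guide to Splines, revised edn. Springer

Castillo I (2014) On Bayesian supremum norm contraction rates. Ann Statist 42:2058–2091

Castillo I, Ročková V (2021) Uncertainty quantification for Bayesian CART. Ann Statist 49:3482–3509

Denison DGT, Mallick BK, Smith AFM (1998) Automatic Bayesian curve fitting. J Roy Statist Soc, Ser B 60:333–350

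DiMatteo I, Genovese CR, Kass RE (2001) Bayesian curve-fitting with free-knot splines. Biometrika 88:1055–1071

Dolera E, Favaro S, Giordano M (2026) Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130

Ghosal S, Ghosh JK, van der Vaart A (2000) Convergence rates of posterior distributions. Ann Statist 28:500–531

Giné E, Nickl R (2011) Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. Ann Statist 39:2883–2911

Green PJ (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. Biometrika 82:711–732

He J, Yang Y, Kang J (2024) Adaptive Bayesian multivariate spline knot inference with prior specifications on model complexity. arXiv:2405.13353

James LF, Lijoi A, Prünster I (2009) Posterior analysis for normalized random measures with independent increments. Scand J Statist 36:76–97

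Jupp DLB (1978) Approximation to data by splines with free knots. SIAM J Numer Anal 15:328–343

Peierls R (1936) On Ising's model of ferromagnetism. Proc Cambridge Philos Soc 32:477–481

Ročková V, Rousseau J (2021) Ideal Bayesian spatial adaptation. arXiv:2105.12793

Rousseau J, Mengersen K (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. J Roy Statist Soc, Ser B 73:689–710

Shen W, Ghosal S (2017) Posterior contraction rates of density derivative estimation. Sankhyā, Ser A 79:336–354

Yoo WW, Ghosal S (2016) Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. Ann Statist 44:1069–1102
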